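\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pre}[1]{x|_1^{#1}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The price of stationarity in testing\\ random number generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko proposed randomness tests for deviations outside the stationary ergodic model. We determine how far that model itself reaches, for tests that reject when the likelihood ratio of a fixed stationary measure to the fair coin is at least $1/\alpha$. Such a test can be consistent for a set of sequences if and only if the set is covered by countably many Beurling--Carleson sets. For an arbitrary source $\mu$ the condition is that $\sum_n 2^{-n}/\mu(x_1\dots x_n)$ converge almost surely. It follows that one stationary ergodic measure, not required to be computable, detects all sequences whose prefixes have prefix-free complexity at most $n+O(1)$. These include Ryabko's alternatives, and $O(1)$ cannot be replaced by any unbounded nondecreasing computable function. If the test may stop at any time, it can detect every source whose own likelihood ratio, divided by $n$, is almost surely unbounded. This is also sharp: we construct a computable source whose ratio equals $n$ at all powers of $8$, and against which every such stationary test has power $O(\alpha)$.
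\end{abstract}

\textbf{keywords:} randomness testing, random number generator, stationary process, likelihood ratio, Kolmogorov complexity, Beurling--Carleson set.

\section{Introduction and the problem}

A random number generator (RNG) is examined by statistical tests of the hypothesis $H_0$ that its bits are independent and equiprobable \cite{NIST}. Universal codes give tests that are consistent for all stationary ergodic deviations from $H_0$ \cite{RAM}. A physical generator, however, need not be stationary.

For this reason Ryabko \cite{R21} turned to algorithmic information theory. He described a computable test that is consistent for every sequence $x$ with
\begin{equation}\label{ryab}
n-K(\pre n)-\log(1/\omega_n)\to\infty ,
\end{equation}
where $K$ is prefix-free complexity, $\pre n=x_1\dots x_n$, and the weights $\omega_n>0$ satisfy $\sum_n\omega_n\le1$. He also considered the $\sigma$-compressible sequences with $\sigma<1$, and sequences $y(x)$ made of repeated blocks. The latter are used in \cite{R24} to separate the Lempel--Ziv test from tests that apply Markov codes to blocks of a fixed length. Two conclusions are drawn in \cite{R21}: the stationary model is too narrow, and the logarithmic term in (\ref{ryab}) is the cost of computability.

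The logarithmic term is not forced by computability; this follows from standard facts recalled in Section~II. The first conclusion raises a more substantial question. A test designed for stationary alternatives may well be consistent for non-stationary ones. Which deviations are really beyond its reach?

We answer this for the tests that reject $H_0$ when $2^n\nu(\pre n)\ge1/\alpha$, where $\nu$ is a fixed stationary measure. These are the Bayes factor tests for all priors on stationary ergodic sources. They are calibrated in the same way as the compression tests of \cite{R21}. The results are as follows.

\begin{itemize}
\item A set of sequences admits a consistent test of this kind exactly when it is covered by countably many Beurling--Carleson sets. The same condition governs compression tests whose code is prefix-free over words of all lengths (Theorem~\ref{th1}).
\item A source $\mu$ admits such a test exactly when $\sum_n 2^{-n}/\mu(\pre n)<\infty$ almost surely (Theorem~\ref{th2}). For example, a bias $c/\sqrt i$ in the $i$-th of independent bits is detectable for every $c>0$, but by these tests only for $c>1/\sqrt2$.
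\item One stationary ergodic measure detects all $x$ with $K(\pre n)\le n+O(1)$, and so all the alternatives listed above. No unbounded nondecreasing computable function can replace $O(1)$ (Corollary~\ref{co2}).
\item With optional stopping, the boundary is at a log-likelihood ratio of $\log n+O(1)$. A computable source on this boundary is rejected with probability $O(\alpha)$ by every stationary test of this kind (Theorem~\ref{th3}).
\end{itemize}

Thus a logarithmic gap does exist, and it is the price of stationarity. The measures in our positive results are not claimed to be computable. The negative results hold for all stationary measures, computable or not. They concern the threshold $1/\alpha$, and we make no claim about tests that use the exact null distribution of the statistic.

Several earlier works are close to this one. D.~Ryabko \cite{DR} studied the existence of consistent tests when both hypotheses consist of stationary ergodic processes. Stationary predictors of non-stationary sources are considered in \cite{RR}, and the power of a Markov mixture test against a change point in \cite{RRLK}. Without the stationarity constraint, detectability of a source is its singularity, which for independent bits is decided by Kakutani's theorem \cite{Kak}. Our Lemma~\ref{le1} uses a restart argument in the manner of Lorden \cite{Lor}. Lemma~\ref{le2} is related to Xu's construction of one ergodic process at zero divergence rate from all stationary processes \cite{Xu}. The link between Beurling--Carleson sets and series of the above type comes from complex analysis; see Ivrii and Nicolau \cite[Theorems 3.5 and 3.6]{IN} and their references to Ahern and Shapiro. To our knowledge, the connection of these sets with stationary tests, the resulting thresholds and the example in Theorem~\ref{th3} are new.

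Section~II gives definitions and two lemmas. Section~III treats sets of sequences, Section~IV treats sources and complexity bounds, and Section~V treats sequential tests. Section~VI concludes.

\section{Definitions and auxiliary results}

\subsection*{The model.}
A measure, or source, is a probability measure on $\{0,1\}^\infty$. The fair coin measure is $\lambda$, and $\mu(w)$ is the probability that the sequence begins with the word $w$. The shift $\theta$ deletes the first bit, and a measure is stationary if it is invariant under $\theta$. Logarithms written $\log$ are binary. Put
$$L_\mu(w)=2^{|w|}\mu(w).$$

\subsection*{Stationary tests.}
For a measure $\nu$ and $\alpha\in(0,1)$, the test $T_\nu$ rejects $H_0$ at sample size $n$ if $L_\nu(\pre n)\ge1/\alpha$. The \emph{sequential} test $T^*_\nu$ rejects at sample size $n$ if this inequality holds for some prefix of $\pre n$. Both have level at most $\alpha$, by the maximal inequality for nonnegative martingales. We call these tests \emph{stationary} if $\nu$ is stationary.

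As in \cite{R21}, a test is \emph{consistent for $x$} if for every $\alpha$ it rejects for all large $n$. For $T_\nu$ this means $L_\nu(\pre n)\to\infty$, and for $T_\nu^*$ it means $\sup_nL_\nu(\pre n)=\infty$. A test is consistent for a source $\mu$ if it is consistent for $\mu$-almost every $x$.

By the ergodic decomposition, stationary measures are the mixtures of stationary ergodic ones. If the mixture gives no weight to $\lambda$, the ergodic theorem shows that it is singular to $\lambda$.

\subsection*{Batteries and compression tests.}
Suppose that stationary tests $T_{\nu_1},T_{\nu_2},\dots$ are run at levels $\alpha\omega_1,\alpha\omega_2,\dots$, where $\sum_i\omega_i\le1$. If one of them rejects, so does $T_\nu$ at level $\alpha$, for the stationary measure
$$\nu=\sum_i\omega_i\nu_i+\Big(1-\sum_i\omega_i\Big)\lambda .$$
The same is true of sequential tests. Hence our lower bounds also apply to such batteries.

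A \emph{code} $\phi$ is an injective map from the set of all binary words onto a prefix-free set of binary words. As in \cite{R21}, one code serves all lengths. The \emph{compression test} $T_\phi$ rejects at sample size $n$ if
$$\tau_\phi(\pre n)=n-|\phi(\pre n)|\ge\log(1/\alpha).$$

\subsection*{Facts from algorithmic information theory.}
We use the following facts \cite{LV}. First, $\sum_w2^{-K(w)}\le1$. Second, if $p\ge0$ is computable and $\sum_wp(w)<\infty$, then $K(w)\le-\log p(w)+O(1)$. Third, $x$ is (Martin-L\"of) random if and only if $K(\pre n)\ge n-O(1)$. Finally, $K$ is the limit of a computable nonincreasing sequence of functions $K_n$.

Consider the computable test that rejects at sample size $n$ if $m-K_n(\pre m)\ge\log(1/\alpha)$ for some $m\le n$. Its level is at most $\alpha$ by the first fact, and it is consistent for every non-random $x$ by the last two. This is the standard universal test, and it needs no weights $\omega_m$.

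\subsection*{Beurling--Carleson sets.}
For $F\subset\{0,1\}^\infty$, let $\lambda_n(F)$ be $2^{-n}$ times the number of distinct prefixes of length $n$ of elements of $F$. A closed set $F$ is a \emph{Beurling--Carleson set} if
$$\sum_{n\ge1}\lambda_n(F)<\infty .$$
This is the dyadic form of the classical condition $\sum|J|\log(1/|J|)<\infty$ on the complementary intervals $J$ of a closed null set \cite[Lemma 3.1]{IN}. We call a set \emph{thin} if it is covered by countably many Beurling--Carleson sets.

\subsection*{Two lemmas on stationary measures.}
For a general measure $\nu$, the time at which $L_\nu$ first falls below a given level can have infinite mean under $H_0$. The first lemma says that stationarity rules this out.

\begin{lemma}\label{le1}
Let $\nu$ be stationary, $r\ge1$ an integer and $b>0$. Suppose that
$$\delta=\E_\lambda\big(1-L_\nu(\pre r)/b\big)^+>0 .$$
Then $S(x)=\inf\{n\ge r: L_\nu(\pre n)<b\}$ satisfies $\E_\lambda S\le r/\delta$.
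\end{lemma}

{\it Proof of Lemma \ref{le1}.} All probabilities refer to $\lambda$. Stationarity gives $\nu(0w)+\nu(1w)=\nu(w)$. Hence, for a fixed $t\ge r$, the variables
$$Z_m=L_\nu(x_{t-m+1}\dots x_t),\qquad m=r,\dots,t,$$
form a nonnegative martingale, in which the bits are revealed from right to left. The maximal inequality, applied conditionally on the last $r$ bits, gives
\begin{equation}\label{back}
\lambda\{\max_m Z_m\ge b\}\le\E_\lambda\min(1,Z_r/b)=1-\delta .
\end{equation}

Put $s_0=0$ and $s_{k+1}=s_k+S(\theta^{s_k}x)$, stopping if an infinite value occurs. Since $S$ is a stopping time and the bits are independent and fair, this is a renewal process, possibly defective.

Suppose that no $s_k$ lies in $(t-r,t]$, and let $s$ be the last renewal not exceeding $t$. Then $t-s\ge r$ and $S(\theta^sx)>t-s$, so $Z_{t-s}\ge b$. By (\ref{back}), the interval $(t-r,t]$ therefore contains a renewal with probability at least $\delta$.

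Taking $t=r,2r,\dots,Nr$, we see that the expected number of renewals in $(0,Nr]$ is at least $N\delta$. By the elementary renewal theorem, this number divided by $Nr$ tends to $1/\E_\lambda S$, which is read as $0$ if the mean is infinite. Thus $1/\E_\lambda S\ge\delta/r$.

\begin{lemma}\label{le2}
Let $p$ be a nonnegative function on nonempty words with $\sum_wp(w)\le1$. There is a stationary ergodic $\nu$ such that, for all $x$ and $n\ge1$,
\begin{equation}\label{low}
L_\nu(\pre n)\ge\sum_{n/2\le m\le n}\frac{2^m\,p(\pre m)}{2m}.
\end{equation}
\end{lemma}

{\it Proof of Lemma \ref{le2}.} We may assume that $P=\sum_wp(w)>0$. Consider the states $(w,u,i)$ with $p(w)>0$, $|u|=|w|$ and $1\le i\le2|w|$. The numbers
$$\pi(w,u,i)=\frac{p(w)\,2^{-|w|}}{2|w|P}$$
sum to $1$. Define a Markov chain as follows. From $(w,u,i)$ with $i<2|w|$ it moves to $(w,u,i+1)$. From $(w,u,2|w|)$ it moves to a state $(w',u',1)$ chosen with probability proportional to $\pi(w',u',1)$.

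The chain is irreducible and $\pi$ is invariant, so the chain started from $\pi$ is stationary and ergodic. Let the state $(w,u,i)$ emit the $i$-th bit of $wu$, and let $\nu$ be the law of the output.

For $n/2\le m\le n$ there are $2^{2m-n}$ words $u$ of length $m$ such that $\pre mu$ begins with $\pre n$. Summing $\pi(\pre m,u,1)$ over these $u$ and $m$, and using $P\le1$, gives (\ref{low}).

\section{The sets that stationary tests can detect}

\begin{theorem}\label{th1}
i) For any $H\subset\{0,1\}^\infty$ the following are equivalent:
\begin{itemize}
\item[(a)] for some stationary $\nu$, the test $T_\nu$ is consistent for all $x\in H$;
\item[(b)] the same holds for some stationary ergodic $\nu$;
\item[(c)] for some code $\phi$, the test $T_\phi$ is consistent for all $x\in H$;
\item[(d)] $H$ is thin.
\end{itemize}

ii) For every stationary $\nu$, the set $\{x:\liminf_nL_\nu(\pre n)>1\}$ is thin. If $\nu$ is also singular to $\lambda$, then $\{x:\liminf_nL_\nu(\pre n)>0\}$ is thin.
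\end{theorem}

In particular, no compression test $T_\phi$, even a non-computable one, is consistent for a set that the stationary model cannot reach.

{\it Proof of Theorem \ref{th1}.} We begin with ii). The set
$$F(r,b)=\{x:L_\nu(\pre n)\ge b\text{ for all }n\ge r\}$$
is closed. In the notation of Lemma~\ref{le1}, $\lambda_n(F(r,b))\le\lambda\{S>n\}$. So $F(r,b)$ is a Beurling--Carleson set whenever $\delta>0$.

If $b>1$, then $\delta\ge1-1/b>0$ for every $r$, because $\E_\lambda L_\nu(\pre r)=1$. If $\nu$ is singular to $\lambda$, then $L_\nu(\pre r)\to0$ $\lambda$-almost surely, so for every $b>0$ we have $\delta>0$ for all large $r$. The sets $F(r,b)$ increase with $r$. Taking unions over $r$ and rational $b$ proves ii), and hence (a)$\Rightarrow$(d).

(d)$\Rightarrow$(c). Finite unions of Beurling--Carleson sets are again such sets, so we may cover $H$ by an increasing sequence $F^1\subset F^2\subset\dots$ of them. Choose $r_k\ge1$ with $\sum_{n\ge r_k}\lambda_n(F^k)\le4^{-k}$. Let $p(w)$ be the sum of $2^{k-|w|}$ over all $k$ such that $|w|\ge r_k$ and $w$ is a prefix of an element of $F^k$. Then $\sum_wp(w)\le\sum_k2^{-k}=1$.

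Each $x\in H$ lies in $F^k$ for all large $k$, so $2^np(\pre n)\to\infty$. The lengths
$$\big\lceil-\log\big(p(w)/2+4^{-|w|-1}\big)\big\rceil$$
satisfy the Kraft inequality. A code with these lengths has $\tau_\phi(\pre n)\to\infty$ on $H$.

(c)$\Rightarrow$(b). Apply Lemma~\ref{le2} to $p(w)=2^{-|\phi(w)|}$. The sum in (\ref{low}) has at least $n/2$ terms and $2m\le2n$, so
$$\log L_\nu(\pre n)\ge\min_{n/2\le m\le n}\tau_\phi(\pre m)-2 .$$
The right side tends to infinity on $H$. Finally, (b)$\Rightarrow$(a) is trivial.

\section{Non-stationary sources and complexity bounds}

For an arbitrary source $\mu$ put
$$G_\mu(x)=\sum_{n\ge1}\frac1{L_\mu(\pre n)}=\sum_{n\ge1}\frac{2^{-n}}{\mu(\pre n)},$$
where $1/0=\infty$.

\begin{theorem}\label{th2}
Let $\mu$ be any source.

i) There is a stationary ergodic $\nu$ such that $T_\nu$ is consistent for every $x$ with $G_\mu(x)<\infty$.

ii) For every stationary $\nu$ and $\mu$-almost every $x$ with $G_\mu(x)=\infty$,
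$$\liminf_{n\to\infty}L_\nu(\pre n)\le1 .$$
If $\nu$ is singular to $\lambda$, this lower limit is $0$.

Consequently, some stationary test $T_\nu$ is consistent for $\mu$ if and only if $G_\mu<\infty$ $\mu$-almost surely. The same criterion holds for the compression tests $T_\phi$.
\end{theorem}

Part ii) has a Bayesian reading. Give $H_0$ a prior probability in $(0,1)$ and spread the rest in any way over the other stationary ergodic sources. If $G_\mu=\infty$ almost surely, then the posterior probability of $H_0$ almost surely has upper limit $1$.

\begin{corollary}\label{co1}
i) Let the bits with indices in a set $D$ be stuck at $0$, let the others be independent and fair, and put $d(n)=|D\cap[1,n]|$. Some stationary test $T_\nu$ is consistent for this source if and only if $\sum_n2^{-d(n)}<\infty$. If the series diverges, each such test is almost surely inconsistent.

ii) Let the bits be independent and nondegenerate, with $\mu\{x_i=1\}=1/2+c/\sqrt i$ for all large $i$, where $c>0$. Then $T_\mu$ is consistent for $\mu$. Some stationary test $T_\nu$ is consistent for $\mu$ if and only if $c>1/\sqrt2$.
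\end{corollary}

Writing $\omega_n=2^{-d(n)}$ in i), we recover the summability condition on the weights in (\ref{ryab}), now as a necessary condition.

\begin{corollary}\label{co2}
i) There is one stationary ergodic $\nu$ such that $T_\nu$ is consistent for every $x$ with $K(\pre n)\le n+O(1)$.

ii) Let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is a computable source whose support consists of non-random sequences with
$$K(\pre n)\le n+h(n)\quad\text{for all large }n,$$
and for which each stationary test $T_\nu$ and each compression test $T_\phi$ is almost surely inconsistent.
\end{corollary}

The class in i) contains all sequences satisfying (\ref{ryab}) and all $\sigma$-compressible sequences with $\sigma<1$. It also contains the sequences $y(x)$ of \cite{R21}. Indeed, at least a constant times $\sqrt n$ of their first $n$ bits, for large $n$, repeat earlier bits at computable positions.

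{\it Proof of Theorem \ref{th2}.} Let $G_n$ be the $n$-th partial sum of $G_\mu$, and fix an integer $g\ge1$. The set $F=\{G_\mu\le g\}$ is closed, and every prefix of length $n$ of an element of $F$ has $G_n\le g$. Hence
$$\sum_n\lambda_n(F)\le\int\sum_n\frac{\mathbf 1\{G_n\le g\}}{L_\mu(\pre n)}\,d\mu\le g .$$
So $\{G_\mu<\infty\}$ is thin, and Theorem~\ref{th1} gives i).

Conversely, let $F$ be any Beurling--Carleson set. Integrating over the cylinders of length $n$ that meet $F$, we get
$$\int_FG_\mu\,d\mu\le\sum_n\lambda_n(F)<\infty .$$
Thus every thin set meets $\{G_\mu=\infty\}$ in a $\mu$-null set. The remaining statements follow from Theorem~\ref{th1}.

{\it Proof of Corollary \ref{co1}.} In i), $L_\mu(\pre n)=2^{d(n)}$ on the support, so Theorem~\ref{th2} applies directly.

In ii), put $\varepsilon_i=\mu\{x_i=1\}-1/2$. The $i$-th increment of $\ln L_\mu$ is $\ln(1\pm2\varepsilon_i)$. Its mean is $2\varepsilon_i^2+O(\varepsilon_i^4)$ and its variance is $4\varepsilon_i^2+O(\varepsilon_i^4)$. Therefore
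$$\ln L_\mu(\pre n)=2c^2\ln n+M_n+O(1),$$
where the $O(1)$ term is deterministic and $M_n$ is a sum of independent, centred, uniformly bounded variables, with total variance $4c^2\ln n+O(1)$.

Since $\sum_{i\ge2}1/(i\ln^2i)<\infty$, Kolmogorov's strong law gives $M_n/\ln n\to0$ almost surely. This proves that $T_\mu$ is consistent. It also shows that $G_\mu$ is almost surely finite if $2c^2>1$ and infinite if $2c^2<1$.

Let $2c^2=1$, and suppose that $G_\mu<\infty$ almost surely. Choose $g$ so that $\Omega=\{G_\mu\le g\}$ has probability at least $3/4$. By the central limit theorem, $\mu(\Omega\cap\{M_n\le0\})\ge1/5$ for large $n$. On this event $1/L_\mu(\pre n)$ is at least a positive constant times $1/n$. Hence $\int_\Omega G_\mu\,d\mu=\infty$, a contradiction.

{\it Proof of Corollary \ref{co2}.} i) For an integer $c$, the set $F=\{x:K(\pre n)\le n+c\text{ for all }n\}$ is closed, and
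$$\sum_n\lambda_n(F)\le\sum_w2^{c-K(w)}\le2^c .$$
The union over $c$ is thin, so Theorem~\ref{th1} applies.

ii) Choose a computable sequence $1\le k_1<k_2<\dots$ with $h(k_i)\ge2i$. Cut the positive integers into consecutive intervals $I_1,I_2,\dots$, where $|I_k|=2^k$ if $k$ is one of the $k_i$, and $|I_k|=1$ otherwise. Let $D$ consist of the first points of these intervals, and take the source of Corollary~\ref{co1}\,i).

On $I_k$ we have $d(n)=k\le n$. Each $I_{k_i}$ contributes $1$ to $\sum_n2^{-d(n)}$, so this series diverges. The tests are therefore almost surely inconsistent, by Theorems~\ref{th1} and~\ref{th2}. On the other hand,
$$\sum_n2^{-d(n)-h(n)/2}\le\sum_k2^{-k}+\sum_i2^{-i}=2 .$$
There are $2^{n-d(n)}$ words of length $n$ that vanish on $D$. Give each the weight $2^{-n-h(n)/2}$. These weights are computable and summable, so $K(\pre n)\le n+h(n)/2+O(1)$ on the support. A sequence that vanishes on an infinite computable set is not random.

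\section{A source that escapes all sequential stationary tests}

The lower bounds above say that the evidence against $H_0$ is lost infinitely often. A sequential test needs a large value only once, so it requires a separate lower bound.

\begin{theorem}\label{th3}
i) For every source $\mu$ there is a stationary ergodic $\nu$ such that $T_\nu^*$ is consistent for every $x$ with
$$\sup_nL_\mu(\pre n)/n=\infty .$$
There is also one such $\nu$ that works for all $x$ with $\sup_n\,(n-K(\pre n)-\log n)=\infty$.

ii) There are a computable source $\mu$ and an absolute constant $C$ with the following properties. On the support of $\mu$,
$$L_\mu(\pre n)=n\qquad\text{for }n=1,8,8^2,\dots,$$
and for every stationary $\nu$ and every $\alpha\in(0,1)$,
\begin{equation}\label{power}
\mu\{x:L_\nu(\pre n)\ge1/\alpha\text{ for some }n\}\le C\alpha .
\end{equation}

iii) For every $h$ as in Corollary~\ref{co2} and every $x$ in the support of this source,
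$$\sup_n\,(n-K(\pre n)-\log n+h(n))=\infty .$$
\end{theorem}

Thus the computable test $T^*_\mu$ rejects every output of the source within $8/\alpha$ bits. A sequential stationary test has power at most $C\alpha$, however long it runs.

The idea is to choose the outputs so that a prefix of length $n$ can overlap only boundedly many other possible prefixes of that length. A stationary measure then gives all these prefixes a total probability $O(1/n)$, which is of the same order as under $\lambda$. The main work is to treat all lengths at once.

{\it Proof of Theorem \ref{th3}, part i).} Let $W_k$ be the prefix-free set of minimal nonempty words $w$ with $L_\mu(w)\ge4^k|w|$. Apply Lemma~\ref{le2} to
$$p(w)=\sum_{k\ge1}2^{-k}\mu(w)\mathbf 1\{w\in W_k\}.$$
The term $m=n$ of (\ref{low}) gives $L_\nu(w)\ge2^{k-1}$ for $w\in W_k$. This proves the first claim. For the second, take $p(w)=2^{-K(w)}$ and use the same term.

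{\it Proof of part ii).} We proceed in five steps.

{\it Step 1: the source.} Put $n_j=8^j$. We construct sets $F_j\subset\{0,1\}^{n_j}$ with $|F_j|=2^{n_j}/n_j$, starting from $F_0=\{0,1\}$. Say that $F_j$ \emph{occurs at} $t$ in $x$ if $x_{t+1}\dots x_{t+n_j}\in F_j$. For a word $v$ of length $n_{j+1}$ put
$$N(v)=\sum_{t=1}^{n_{j+1}}\lambda\{F_j\text{ occurs at }t\mid x\text{ begins with }v\}.$$
For each $u\in F_j$, consider its extensions $v$ of length $n_{j+1}$ that end in $0$. Keep the quarter of them with the smallest $N(v)$, breaking ties lexicographically. The words kept form $F_{j+1}$. Each $u$ retains exactly $1/8$ of all its extensions.

Let $\mu$ be the measure under which $\pre{n_j}$ is uniform on $F_j$ for every $j$. It is computable, and $L_\mu=n_j$ on $F_j$. Given the first $n_k$ bits, the bits up to position $n_{k+2}$ are uniform on a fraction $1/64$ of all possibilities. Hence:

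\smallskip\noindent
(D) Under $\mu$, the joint law of the bits at positions in $(n_k,n_{k+2}]$ has density at most $64$ with respect to the uniform law.
\smallskip

{\it Step 2: bounded overlaps.} We show by induction that $N(v)\le56$ for all $v\in F_j$, $j\ge1$. On $F_1$ we have $N(v)=8$. Let $j\ge1$ and $u\in F_j$. The mean of $N(v)$ over the extensions of $u$ that end in $0$ equals
$$\sum_{t=1}^{8n_j}\lambda\{F_j\text{ occurs at }t\mid \pre{n_j}=u,\ x_{8n_j}=0\}.$$

For $t\le n_j$ the condition $x_{8n_j}=0$ is irrelevant. An occurrence of $F_j$ at $t$ requires an occurrence of $F_{j-1}$ at $t$, and also $x_{t+n_j}=0$. This last bit lies outside both $u$ and the occurrence of $F_{j-1}$. So these terms sum to at most $N(u)/2\le28$.

For $t>n_j$ the occurrence is independent of $u$, and its conditional probability is at most $2/n_j$. These terms sum to at most $14$.

The mean is therefore at most $42$. By Markov's inequality at least a quarter of the extensions have $N(v)\le56$, which completes the induction.

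Now let $j\ge1$, and suppose that $F_j$ occurs at $t$, as a word $v$. Each further occurrence at $t+d$ with $1\le d\le n_j/2$ gives an occurrence of $F_{j-1}$ at $d$ that lies entirely inside $v$. It contributes $1$ to $N(v)$. So any $n_j/2$ consecutive positions contain at most $57$ occurrences of $F_j$. With $A=114$ we obtain the following, which is trivial for $j=0$:

\smallskip\noindent
(O) In every binary sequence, $F_j$ occurs at no more than $A$ of any $n_j$ consecutive positions.
\smallskip

{\it Step 3: the rejection events.} Fix a stationary $\nu$ and $\alpha$. Let $E_j$ be the set of $x$ such that $\pre{n_j}\in F_j$ and $L_\nu(\pre n)\ge1/\alpha$ for some $n\in[n_j,n_{j+1})$. Put $a_j=n_j\lambda(E_j)$. The event $E_j$ depends on the first $n_{j+1}$ bits, so $\mu(E_j)\le8a_j$. It suffices to prove $\sum_ja_j=O(\alpha)$.

Let $U$ be any event depending on the first $n_j$ bits. Split $E_j\cap U$ according to the first $n\ge n_j$ at which $L_\nu\ge1/\alpha$. This gives
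\begin{equation}\label{change}
\lambda(E_j\cap U)\le\alpha\,\nu(E_j\cap U).
\end{equation}
By (O) and stationarity, $n_j\nu(E_j)\le A$. Hence
\begin{equation}\label{one}
a_j\le A\alpha .
\end{equation}

Fix $J$, and assume for the moment that $a=\sum_{j\le J}a_j\le1$. Define
$$f_{i,t}(x)=n_i\mathbf 1\{\theta^tx\in E_i\},\qquad
Y_j=\sum_{i\le j-2}\ \sum_{0\le t\le3n_j/4}f_{i,t}.$$
The variable $Y_j$ depends only on the first $n_j$ bits, since $3n_j/4+n_{j-1}\le n_j$. Put $B=2000$ and $E'_j=E_j\cap\{Y_j\le Bn_j\}$. As $\mu$ has density $n_j$ on $F_j$, inequality (\ref{change}) yields
\begin{equation}\label{split}
a_j\le\alpha\,n_j\nu(E_j')+\mu\{Y_j>Bn_j\}.
\end{equation}
The next two steps bound the sums over $j\le J$ of the two terms on the right.

{\it Step 4: few prefixes contain many shorter rejections.} We claim that
\begin{equation}\label{bad}
\sum_{j\le J}\mu\{Y_j>Bn_j\}\le a/2 .
\end{equation}
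By (O), the terms of $Y_j$ with $t<n_i$ sum to at most $\sum_{i\le j-2}An_i\le An_j$. The other terms sum to at most $\sum_{i\le k<j}X_{ik}$, where
$$X_{ik}=\sum_{n_k\le t<n_{k+1}}f_{i,t}.$$
We have $\E_\lambda X_{ik}=7n_ka_i$. These means sum to at most $an_j\le n_j$. Therefore
\begin{gather*}
Y_j\le(A+1)n_j+R_j,\\
R_j=\sum_{i\le k<j}|X_{ik}-\E_\lambda X_{ik}| .
\end{gather*}

Under $\lambda$, the variables $f_{i,t}$ and $f_{i,t'}$ are independent when $|t-t'|\ge8n_i$. For a fixed $t$, the sum of $f_{i,t'}$ over the remaining $t'$ is at most $16An_i$, by (O). Thus
$$\mathrm{Var}_\lambda X_{ik}\le7n_k\cdot a_i\cdot16An_i .$$
For $i\le k$, the variable $X_{ik}$ depends only on positions in $(n_k,n_{k+2}]$. Property (D) now gives
$$\E_\mu(X_{ik}-\E_\lambda X_{ik})^2\le\kappa\,a_in_in_k,\qquad\kappa=7168A .$$

We use $\sum_{l\ge1}8^{-l/2}<1$ three times. First, Minkowski's inequality and summation over $k$ give
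$$(\E_\mu R_j^2)^{1/2}\le\sqrt\kappa\;n_j\sum_{i<j}\sqrt{a_i}\;8^{(i-j)/2}.$$
Next, the Cauchy--Schwarz and Chebyshev inequalities give
$$\mu\{Y_j>Bn_j\}\le\frac{\kappa}{(B-A-1)^2}\sum_{i<j}a_i8^{(i-j)/2}.$$
Finally we sum over $j\le J$. Since $\kappa/(B-A-1)^2<1/2$, this proves (\ref{bad}).

{\it Step 5: a covering argument.} We claim that
\begin{equation}\label{good}
\sum_{j\le J}n_j\nu(E'_j)\le8A(B+1).
\end{equation}
Fix a sequence $x$ and an integer $M$. A pair $(t,j)$ with $0\le t<M$ and $j\le J$ is a \emph{mark}, of level $j$ and weight $n_j$, if $\theta^tx\in E'_j$. A mark $(t',j)$ \emph{covers} a mark $(t,i)$ if
$$j\ge i+2\quad\text{and}\quad t'\le t<t'+n_j/2 .$$
A mark covered by no other is \emph{maximal}.

Starting from a non-maximal mark $(t,i)$, pass repeatedly to a covering mark. We reach a maximal mark $(t',j)$ with $j\ge i+2$ and
$$0\le t-t'<\frac{n_j}2\Big(1+\frac1{64}+\frac1{64^2}+\dots\Big)<\frac{3n_j}4 .$$
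So the weight of $(t,i)$ is counted in $Y_j(\theta^{t'}x)$, which is at most $Bn_j$. The total weight of all marks is thus at most $B+1$ times that of the maximal marks.

Attach to each maximal mark $(t,j)$ the real interval $[t+n_j/4,\,t+n_j/2)$. If the intervals of $(t,i)$ and $(t',j)$ meet and $j\ge i+2$, then
$$t'<t'+n_j/4-n_i/2<t<t'+n_j/2 .$$
This would make $(t,i)$ covered, which is impossible. Hence a point lies in intervals of at most two levels, and by (O) in at most $A$ intervals of each level.

All the intervals lie in $[0,M+n_J]$, and each has length equal to a quarter of its weight. So the maximal marks have total weight at most $8A(M+n_J)$. Taking expectations under the stationary measure $\nu$, we get
$$M\sum_{j\le J}n_j\nu(E_j')\le8A(B+1)(M+n_J).$$
Letting $M\to\infty$ proves (\ref{good}).

We can now finish. Put $C_1=16A(B+1)$. By (\ref{split}), (\ref{bad}) and (\ref{good}), for every $J$,
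$$\sum_{j\le J}a_j\le1\quad\Longrightarrow\quad\sum_{j\le J}a_j\le C_1\alpha .$$
Suppose that $(C_1+A)\alpha\le1$. This implication and (\ref{one}) show, by induction on $J$, that every partial sum is at most $C_1\alpha$. Hence (\ref{power}) holds with $C=8C_1$. For larger $\alpha$ we have $C\alpha>1$, and there is nothing to prove.

{\it Proof of part iii).} A word of $F_j$ is described by $j$ and its index in $F_j$. So on the support of $\mu$,
$$K(\pre{n_j})\le n_j-\log n_j+K(j)+O(1).$$
Let $j_k$ be the least $j$ with $h(n_j)\ge k$. It is computable from $k$, so $K(j_k)\le2\log k+O(1)$. At $n=n_{j_k}$ the expression in iii) is therefore at least $k-2\log k-O(1)$, which is unbounded.

\section{Conclusion}

For likelihood ratio tests with threshold $1/\alpha$, the stationary model reaches far beyond stationary sources. It covers the non-stationary alternatives considered in \cite{R21}, and everything for which a compression test $T_\phi$ is consistent. What it misses are faint deviations, such as sparse stuck bits or a decaying bias, for which the series $\sum_n2^{-n}/\mu(\pre n)$ diverges. Optional stopping does not remove the logarithmic gap, as Theorem~\ref{th3} shows, whereas an unrestricted computable test has no such gap.

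Two questions remain open. One is an exact description of the sets for which a sequential stationary test can be consistent. The other is how much is gained when the likelihood ratio is compared with its exact null quantile instead of $1/\alpha$.

\begin{thebibliography}{99}

\bibitem{NIST}
A.~Rukhin et al., \emph{A Statistical Test Suite for Random and Pseudorandom Number Generators for Cryptographic Applications}. NIST Special Publication 800-22, 2010.

\bibitem{RAM}
B.~Ryabko, J.~Astola and M.~Malyutov, \emph{Compression-Based Methods of Statistical Analysis and Prediction of Time Series}. Springer, 2016.

\bibitem{R21}
B.~Ryabko, ``Calibrating random number generator tests,'' arXiv:2105.06638, 2021.

\bibitem{R24}
B.~Ryabko, ``Building test batteries based on analysing random number generator tests within the framework of algorithmic information theory,'' arXiv:2404.02708, 2024.

\bibitem{DR}
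D.~Ryabko, ``A criterion for hypothesis testing for stationary processes,'' arXiv:0905.4937, 2009.

\bibitem{RR}
D.~Ryabko and B.~Ryabko, ``Predicting the outcomes of every process for which an asymptotically accurate stationary predictor exists is impossible,'' arXiv:1509.07776, 2015.

\bibitem{RRLK}
A.~Ramdas, J.~Ruf, M.~Larsson and W.~Koolen, ``Testing exchangeability: fork-convexity, supermartingales, and e-processes,'' arXiv:2102.00630, 2021.

\bibitem{Kak}
S.~Kakutani, ``On equivalence of infinite product measures,'' \emph{Ann. of Math.}, vol.~49, pp.~214--224, 1948.

\bibitem{Lor}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.

\bibitem{Xu}
S.~Xu, ``An ergodic process of zero divergence-distance from the class of all stationary processes,'' \emph{J. Theoret. Probab.}, vol.~11, 1998.

\bibitem{IN}
O.~Ivrii and A.~Nicolau, ``Beurling--Carleson sets, inner functions and a semi-linear equation,'' arXiv:2210.01270, 2022.

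\bibitem{LV}
M.~Li and P.~Vit\'anyi, \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed. Springer, 2008.

\end{thebibliography}

\end{document}
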